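# Rational Kernels and the Regular Languages of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a single rational kernel separates every language obtained from a pattern language $L$ by spelling its symbols with the words of an arbitrary finite lexicon. We show that this happens exactly when $L$ is separated by gap-weighted subsequence features of bounded length. For regular $L$, and when the weights may lie in any ordered field, it happens exactly when $L$ has finite order in the sense of Minsky and Papert, that is, bounded polynomial threshold degree. We give a decidable characterization of the regular languages of finite order and prove that every other regular language has order $\Omega(\log n)$ on strings of length at most $n$. We also show that no rational kernel separates all star-free languages over two or more letters. With real weights, finite order is necessary but not sufficient. For a language of two-variable first-order logic with a neutral letter, real weights suffice exactly when two blocks of quantifiers define the language.

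## 1 Motivation

Kontorovich, Cortes, and Mohri proposed to learn languages by linear separation and showed that one kernel separates all piecewise-testable languages [9]. They then proved that the languages separable by some rational kernel are the stochastic ones [5]. In that theorem the kernel is built from the target. A learner must choose the kernel first, so the relevant question is which *families* one kernel separates. A kernel separating all regular languages is known [10], but it is not given by a transducer. Positive results for particular feature maps appear in [3, 8].

This paper treats the families that arise when a pattern is known and its vocabulary is not. The pattern is a language $L$ over an alphabet of categories. The learner sees sequences of characters and does not know which words belong to which category. Our first result is that no rational kernel, whatever its topology and weights, does better on such a family than a form of the gappy $n$-gram kernel [12].

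This leads to a question about perceptrons. The *order* of a predicate is the least degree of a polynomial that represents it in sign. Minsky and Papert proved that parity and the one-in-a-box predicate have unbounded order [14]. Both can be expressed by regular languages. In the other direction, the languages of two-variable logic are computed by decision lists of bounded width [7], and so have finite order. The approximate degree of regular languages has been classified [1], but to our knowledge those of finite order had not been determined.

Our main theorem determines them. It also shows that, for a regular language, unrelated polynomials of bounded degree, one for each length, can always be replaced by a single weighted automaton. That automaton uses infinitesimal decay factors, which can be replaced by small real numbers once a bound on the length is fixed. Our last theorem shows that this dependence on the length is sometimes unavoidable. For languages of two-variable logic with a neutral letter, it says exactly when.

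Section 2 fixes the notation. Section 3 reduces arbitrary rational kernels to gap-weighted features. Section 4 characterizes the regular languages of finite order, and Section 5 studies real weights.

## 2 Preliminaries

### 2.1 Rational Kernels

Throughout, $\mathbb K$ is an ordered field. By Fourier–Motzkin elimination, a finite system of linear inequalities over $\mathbb K$ that is solvable in an ordered extension is solvable in $\mathbb K$.

A series $f:A^*\to\mathbb K$ is *rational* if $f(x)=\alpha\mu(x)\beta$ for a morphism $\mu$ into square matrices and vectors $\alpha,\beta$. A *rational kernel* is a function $K(y,x)$ computed by a weighted transducer [4]. As usual, transitions labeled $(\epsilon,\epsilon)$ are assumed to have been removed. Following [5], $K$ *separates* a language if that language equals
$$\Big\{x:\sum_{i=1}^m\alpha_iK(x_i,x)+b>0\Big\}$$
for some strings $x_i$ and scalars $\alpha_i,b$. Our lower bounds hold for all rational kernels. The kernels we construct have the positive definite form $T\circ T^{-1}$.

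### 2.2 Order

A function on $A^n$ has *degree at most $k$* if it is a linear combination of functions that each depend on at most $k$ positions. Let $\operatorname{ord}_L(n)$ be the least $k$ such that, for each $m\le n$, the set $L\cap A^m$ is $\{p>0\}$ for a real function $p$ of degree at most $k$. Subtracting a small constant makes $p$ negative outside $L$. The language has *finite order* if $\operatorname{ord}_L$ is bounded.

We use *symmetrization* [14]: if $p$ has degree at most $k$ on $\{0,1\}^n$, its average over the points with $i$ ones is a polynomial in $i$ of degree at most $k$.

### 2.3 Gapped Series

A *gap weight* is a sequence $g(m)=\alpha D^m\beta$, that is, a linear recurrence sequence. Letters $a_1,\dots,a_k$ and gap weights $g_0,\dots,g_k$ define the feature
$$\Phi_{g_0a_1g_1\cdots a_kg_k}(x)=\sum_{x=y_0a_1y_1\cdots a_ky_k}\ \prod_{j=0}^k g_j(|y_j|).$$
A *gapped series* is a finite linear combination of features. Examples are subsequence counts, $n$-gram counts, and the features of [12].

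**Lemma 1.**

1. *A series is gapped iff it has a representation in which the matrices $\mu(a)$ are block upper triangular, with diagonal blocks independent of $a$.*
2. *Gapped series are closed under linear combinations, pointwise products, Cauchy products, and reversal. They are also closed under $f(x)\mapsto f(u\,h(x)\,v)$, where $h$ is a morphism whose letter images have equal length.*
3. *If $f$ is gapped, then $\{x:f(x)>0\}$ has finite order.*

*Proof.* To represent a feature with $g_j(m)=\alpha_jD_j^m\beta_j$, put the $D_j$ on the diagonal and put $\beta_{j-1}\alpha_j$ in block $(j-1,j)$ of $\mu(a_j)$. Conversely, write $\mu(a)=D+N_a$ with $D$ block diagonal and $N_a$ strictly block upper triangular. Every nonzero term in the expansion of $\mu(x)$ has a bounded number of factors $N_a$, and the entries of $D^m$ are gap weights.

Pointwise products correspond to tensor products, which preserve the form in part 1. So does the substitution $h$. The Cauchy product of two features is a feature, since gap weights are closed under convolution. Linear combinations and reversal are immediate.

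Finally, $f$ has bounded degree on each $A^n$. The sign conditions are linear inequalities with rational coefficients in the coefficients of the polynomial, so they also have a rational solution. □

## 3 Separation with an Unknown Lexicon

Fix an alphabet $\Sigma=\Gamma\cup\{\#\}$, where $\Gamma$ is nonempty and $\#\notin\Gamma$. A *token* is a string in $\Gamma^*\#$. A *lexicon* is a map $\lambda:V\to A$ defined on a finite set $V$ of tokens. The corresponding *lexicalization* of $L\subseteq A^*$ is
$$L_\lambda=\{u_1\cdots u_n: u_i\in V,\ \lambda(u_1)\cdots\lambda(u_n)\in L\}.$$

**Theorem 1.** *Let $L$ be any language. One rational kernel over $\mathbb K$ separates all lexicalizations of $L$ iff $L=\{x:f(x)>0\}$ for a gapped series $f$ over $\mathbb K$.*

*Proof.* Suppose that $K$ separates all lexicalizations. Let $E(s,t)$ be the matrix of its transitions labeled $(s,t)$, and let $\rho$ be the morphism defined by $\rho(t)=E(\epsilon,t)$.

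For fixed $y$, the series $K(y,\cdot)$ is computed by an automaton whose states record a position in $y$ and a state of $K$. Its $\epsilon$-transitions strictly advance the position. After their removal, its matrices are therefore block upper triangular with diagonal blocks $\rho$. Hence every function $\sum_i\alpha_iK(x_i,\cdot)+b$ has a block triangular representation whose diagonal blocks are $\rho$ or the scalar $1$.

Tverberg's theorem [21] states that any list of $(r-1)(d+1)+1$ points of $\mathbb R^d$ can be split into $r$ parts whose convex hulls meet. For fixed $r,d$ this is a first-order statement. It thus holds in the real closure of $\mathbb K$, and then in $\mathbb K$ by Section 2.1. Apply it to the matrices $\rho(u)$ of sufficiently many tokens, with $r=|A|$. We obtain a lexicon $\lambda$ and weights $c_u\ge0$ such that
$$\sum_{\lambda(u)=a}c_u=1,\qquad \sum_{\lambda(u)=a}c_u\,\rho(u)\ \text{ is independent of }a.$$

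Let $F=(\alpha,\mu,\beta)$ be a kernel expansion separating $L_\lambda$, represented as above. Put $\tilde\mu(a)=\sum_{\lambda(u)=a}c_u\mu(u)$. The series $f=(\alpha,\tilde\mu,\beta)$ is gapped by Lemma 1. The value $f(x)$ is a convex combination of values of $F$ on spellings of $x$. These values are all positive if $x\in L$, and all nonpositive otherwise.

Conversely, suppose that $f$ uses features with at most $k$ letters, where $k\ge1$. On strings of $n$ tokens, define the same features with tokens in place of letters and with gaps measured in tokens. Replacing each letter $a$ by a sum over $\lambda^{-1}(a)$ gives a combination $F_\lambda$ that has the correct sign on $V^*$. There is a $C\ge1$ in $\mathbb K$, depending only on $f$, such that $|F_\lambda|\le C^{n+1}$ on all strings of $n$ tokens.

Add the gap weights $g(m)=C^m$ and $g'(m)=mC^m$, and put
$$F=F_\lambda-C\,\Phi_{g'}+C^2\sum_{v\in V}\Phi_{gvg}.$$
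This subtracts $C^{n+1}$ for each token outside $V$. Thus $F$ is correct on all sequences of tokens.

One transducer $T$, independent of $\lambda$, computes all these features. It outputs the name of a gap weight, runs its automaton one step per erased token, copies a token, and continues in this way, copying at most $k$ tokens.

It remains to express the features through $K=T\circ T^{-1}$ and to reject the strings that end in $\Gamma$. Fix $0\in\Gamma$ and an injective block encoding $h$ of the output alphabet into $\Sigma^+$. Extend $T$ by $T(x,\epsilon)=1$ for $x\in\Sigma^*\Gamma$, and by $T(h(z)0,z)=1$ for $z\neq\epsilon$. Then
$$K(0,\cdot)=T(\cdot,\epsilon),\qquad K(h(z)0,\cdot)=T(\cdot,z)+T(\cdot,\epsilon).$$
So $F$ is a kernel expansion. It takes finitely many values on $\Sigma^*\Gamma$, and subtracting a large multiple of $T(\cdot,\epsilon)$ rejects those strings. □

**Corollary 1.** *Over an alphabet with at least two letters, no rational kernel over any ordered field separates all star-free languages.*

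*Proof.* Let $A=\{a,b,o\}$ and $L=A^*ao^*aA^*$. On strings $ay_1a\cdots ay_ma$ with $y_i\in\{b,o\}^n$, the complement of $L$ is the one-in-a-box predicate, which has unbounded order [14]. Every lexicalization of $L$ is first-order definable, hence star-free. Apply Theorem 1 and Lemma 1. □

## 4 Regular Languages of Finite Order

### 4.1 The Test

Let $\eta$ be the syntactic morphism of a regular language $L$. Choose $q\ge1$ with $\eta(A^q)=\eta(A^{2q})$. This set $S$ is the *stable semigroup*. Let $S^1$ be $S$ with a new identity, and write $[w]\in S^1$ for the product of a word $w\in S^*$.

We use Green's relations and two standard facts about finite semigroups [15]. If $s\le_{\mathcal R}t$ and $s\mathrel{\mathcal J}t$, then $s\mathrel{\mathcal R}t$, and dually. If $S$ is *aperiodic*, meaning that its subgroups are trivial, then an $\mathcal R$-class and an $\mathcal L$-class share at most one element.

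For each idempotent $e\in S$, define a graph $\mathcal A_e$ as follows.

- Its states are the pairs $(s,f)$ with $f\in S$ idempotent, $s\mathrel{\mathcal R}e$, and $sf=s$. The *base* is $(e,e)$.
- Its labels are the triples $(f,t,f')$ of elements of $S$ with $f,f'$ idempotent and $t=ftf'$.
- The label $(f,t,f')$ leads from $(s,f)$ to $(st,f')$, provided that $st\mathrel{\mathcal R}e$.

Each state $(s,f)$ has an *idle loop* labeled $(f,f,f)$. There is an edge from any state $(s,f)$ to any state $(s',f')$: if $su=s'$, take $t=fuf'$.

Given a partition of the states, a *potential* is a rational-valued function $\varphi$ on states such that, for every edge $P\to P'$, the difference $\varphi(P')-\varphi(P)$ depends only on the label and the class of $P$. Start with the partition by second component. Repeatedly refine it by separating states on which some potential differs. In the *final partition*, every potential is constant on classes. By induction, at every stage the class of $P'$ is determined by the label and the class of $P$.

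**Definition 1.** *$L$ passes the test if $S$ is aperiodic and, in every $\mathcal A_e$, states in the same final class have the same outgoing labels.*

Each refinement is a computation in linear algebra, so the test takes time polynomial in $|S|$, given the multiplication table. The labels come from the category of idempotents [20]. The refinement is a characteristic-zero analogue of the procedure that computes pro-$p$ closures of subgroups of free groups [13].

**Theorem 2.** *For a regular language $L$, the following are equivalent.*

1. *One rational kernel over some ordered field separates all lexicalizations of $L$.*
2. *$L=\{x:f(x)>0\}$ for a gapped series $f$ over some ordered field.*
3. *$L$ has finite order.*
4. *$L$ passes the test.*

*These conditions are decidable. If they fail, then $\operatorname{ord}_L(n)=\Omega(\log n)$.*

Theorem 1 and Lemma 1 give $1\Leftrightarrow2\Rightarrow3$. Section 4.2 proves the lower bound when the test fails, and hence $3\Rightarrow4$. Section 4.3 proves $4\Rightarrow2$.

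### 4.2 Languages That Fail the Test

Constants in this section depend only on $L$. For formal linear combinations of words of one length, write $\nu\equiv_k\nu'$ if every function of degree at most $k$ takes the same value on both. This relation is preserved by concatenation.

**Lemma 2.** *Suppose that two states in a final class of $\mathcal A_e$ have different outgoing labels. Then there is an $m\in eSe$, $m\ne e$, with the following property. For every $k\ge1$, some word $z\in S^{3^{k+1}}$ with $[z]=m$ satisfies*
$$z\equiv_k\sum_{[w]=e}c_w\,w,\qquad \sum_w|c_w|\le2^{O(k)}.$$

*Proof.* Let $\mathcal B$ be the quotient of $\mathcal A_e$ by the final partition, with equally labeled edges between the same classes identified. Let $\pi$ be the projection. Choose a representative $P_X$ of each class $X$, using the base for its own class. Call a path of $\mathcal B$ from $X$ to $Y$ *liftable* if it is the projection of a path from $P_X$ to $P_Y$. Concatenation and insertion of idle loops preserve liftability.

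*Simulating one edge.* Let $b:X\to Y$ be an edge of $\mathcal B$. We claim that there is a rational combination $\gamma$ of edges of $\mathcal A_e$ with
$$\partial\gamma=P_Y-P_X,\qquad \pi\gamma=b,$$
where $\partial(P\to P')=P'-P$. By linear duality, it suffices to consider functions $\varphi,\psi$ such that $\varphi(P')-\varphi(P)=\psi(\pi d)$ for every edge $d:P\to P'$, and to show that $\varphi(P_Y)-\varphi(P_X)=\psi(b)$. Such a $\varphi$ is a potential, so it is constant on classes. The equality follows by taking any edge $d$ above $b$.

Add multiples of idle loops to $\gamma$ so that the total weight leaving a state is $1$ at $P_X$ and $0$ elsewhere. The corrections sum to zero in each class, so $\pi\gamma$ is unchanged. The total weight entering a state is then $1$ at $P_Y$ and $0$ elsewhere.

For each state $P$, choose edges $\mathrm{in}_P:P_X\to P$ and $\mathrm{out}_P:P\to P_Y$, taking idle loops when the endpoints coincide. Define
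$$\sigma(b)=\sum_{d:P\to P'}\gamma(d)\ \pi(\mathrm{in}_P\,d\,\mathrm{out}_{P'}),\qquad \iota(b)=1_X\,b\,1_Y,$$
where $1_X$ is the idle loop at $X$. Then $\sigma(b)$ is a combination of liftable paths with total weight $1$. Its marginals at the three positions are $1_X$, $b$, and $1_Y$. Thus $\theta(b)=\iota(b)-\sigma(b)$ satisfies $\theta(b)\equiv_10$.

*Iterating.* Extend $\iota$ to paths edge by edge, and expand
$$\iota^k(b)=\iota^{k-1}\sigma(b)+\iota^{k-1}\theta(b).$$
In the second term, expand each of the three positions in the same way, and continue until the exponent reaches zero. The resulting terms are indexed by ternary trees of height at most $k$. An internal node applies $\theta$. A leaf at depth less than $k$ applies $\sigma$ and then pads with idle loops.

Evaluate one term on a product of at most $k$ functions of single positions. A subtree covering none of those positions contributes a constant, independent of its input edge. Since $\theta(b)\equiv_10$, the term vanishes unless every internal node has two children that cover such positions. At most $k-1$ nodes can have this property.

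We may therefore discard all trees with $k$ or more internal nodes. In the remaining trees every leaf applies $\sigma$, so all resulting paths are liftable. There are at most $8^k$ such trees, each with at most $3k$ nodes. Hence $\iota^k(b)$ is equivalent under $\equiv_k$ to a combination of liftable paths of total absolute weight $2^{O(k)}$.

*Choosing $z$.* Let $P,P'$ be in the same class, with a label $c$ readable at $P'$ but not at $P$. Project an edge from the base to $P$, the edge labeled $c$ from $P'$, and an edge from its target to the base. This gives a closed path of length three in $\mathcal B$.

The product $m$ of the middle components of its labels lies in $eSe$. It differs from $e$, because the product of the first two is strictly $\mathcal R$-below $e$. Liftable closed paths at the base have product $e$, and idle loops do not change products. Apply the expansion to the three edges and replace each label by its middle component. □

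Now suppose that $L$ fails the test. Distinct elements $s,t\in S$ are distinguished by a context, and each element of $S$ is the image of a block of $q$ letters. Thus, if $\operatorname{ord}_L(qn+O(1))\le k$, some function of degree at most $k$ on $S^n$ is positive on words with product $s$ and negative on words with product $t$.

If $S$ has a subgroup with identity $e$ and an element $g\ne e$, apply this to $e,g$ and symmetrize over $\{e,g\}^n$. The resulting polynomial changes sign $\Omega(n)$ times, so $k=\Omega(n)$.

Otherwise $S$ is aperiodic and Lemma 2 applies. Choose $\omega\ge1$ with $m^{\omega+1}=m^\omega$. Then $m^\omega\ne e$, since equality would give $m=me=m^{\omega+1}=e$.

The coefficients $c_w$ sum to $1$. Move the negative ones to the other side, add one word with product $e$ to both sides, and normalize. This gives probability distributions $\nu^+,\nu^-$ on words with product $e$ such that
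$$\nu^+\equiv_k\delta z+(1-\delta)\nu^-,\qquad 2^{-O(k)}\le\delta\le\tfrac12.$$

Consider words made of $N$ blocks of length $|z|$. Suppose that $p$ has degree at most $k$, is positive on product $m^\omega$, and is negative on product $e$. Let $h(i)$ be the mean of $p$ when $i$ randomly chosen blocks equal $z$ and the others are drawn independently from $\nu^-$. By symmetrization, $h$ has degree at most $k$. Also $h(i)>0$ for $\omega\le i\le N$. Writing $\beta_i=\binom Ni\delta^i(1-\delta)^{N-i}$, we have
$$\sum_i\beta_ih(i)=\mathbb E_{(\nu^+)^{\otimes N}}[p]<0.\tag{1}$$

For $i<\omega$, Lagrange interpolation gives
$$|h(i)|\le2^{\omega+3k}\max_{\omega\le j\le\omega+k}h(j).$$
We can choose $N=2^{O(k)}$ so that $\beta_{i+1}/\beta_i\ge\omega2^{\omega+3k}$ for all $i<\omega+k$. The term attaining the maximum then offsets all terms with $i<\omega$, contradicting (1). Thus the order exceeds $k$ at a length $2^{O(k)}$, which proves the lower bound.

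### 4.3 Languages That Pass the Test

Assume that $L$ passes the test. We first show that leaving an $\mathcal R$-class can be detected by an equation.

**Lemma 3.** *For each $s\in S^1$ there is a nonnegative gapped series $Z_s:S^*\to\mathbb Q$ such that $Z_s(w)=0$ iff $s[w]\mathrel{\mathcal R}s$. The same holds for the condition $[w]s\mathrel{\mathcal L}s$.*

*Proof.* Fix an idempotent $e$, and consider words $y$ over the labels of $\mathcal A_e$. We claim that each class $X$, at each stage of the refinement, has a gapped series $I_X$ that equals the indicator of ending in $X$ whenever $y$ is readable from the base.

For the initial class with second component $f$, count the labels ending in $f$, subtract the number of labels starting in $f$, and add $1$ if $f=e$. For the inductive step, let a potential $\varphi$ have increments $\psi(X,c)$. Its value at the end of a readable word is
$$\varphi(\text{base})+\sum_i\sum_X I_X(y_1\cdots y_{i-1})\,\psi(X,y_i).$$
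This expression is gapped by Lemma 1. Polynomial interpolation on the finitely many values of a basis of potentials gives the indicators of the refined classes.

For the final partition, let $Q(y)$ be the sum of $I_X(y_1\cdots y_{i-1})^2$ over all $i$ and all classes $X$ at which $y_i$ is not readable. If $y$ is readable, then $Q(y)=0$. Otherwise its first unreadable label makes $Q(y)$ positive.

We now pass from labels to elements of $S$. Since $S=S^2$, each element is a product of $|S|+1$ factors. Two prefix products coincide, so the element can be written as $lr$ with $l=lf$ and $r=fr$ for an idempotent $f$. Fix such a factorization for each element.

Given $w=s_1\cdots s_n$ with $s_i=l_ir_i$, form the labels
$$(f_i,\ r_il_{i+1},\ f_{i+1}),\qquad 0\le i\le n,$$
where $f_0=r_0=l_{n+1}=f_{n+1}=e$. This word is readable iff $e[w]e\mathrel{\mathcal R}e$, which by aperiodicity means $e[w]e=e$. Let $Q_e(w)$ be its value under $Q$.

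The series $Q_e$ is gapped. Indeed, each label depends on at most two adjacent letters. Splitting a feature according to which of its gaps are zero expresses it through features of $w$, with contiguous letters and shifted gap weights.

Finally, let $H=\{t\in S:st=s\}$. If $H$ is empty, take $Z_s(w)=|w|$. Otherwise choose an idempotent $e$ in the minimal ideal of $H$. Then $eHe$ is a group, so it equals $\{e\}$. If $s[w]u=s$ with $u\in S^1$, it follows that $e[w]ue=e$. Conversely, that equality gives $s[w]ue=s$. Hence we may take
$$Z_s(w)=\prod_{u\in S^1}Q_e(wu),$$
reading $u=1$ as the empty word. The left-hand version is symmetric. □

We next compute products by a bounded number of scans, in the spirit of the two-way automata of [17].

**EVALUATE**$(v)$:

1. Set $s=1$ and place a cursor at the left end of $v$.
2. Scan right from the cursor, within $v$, until the scanned factor $y$ first satisfies $Z_s(y)>0$. If this never happens, go to step 4.
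3. Let $a$ be the last letter scanned and $u$ the prefix of $v$ before it. Set $s=\text{EVALUATE}(u)\cdot a$, place the cursor after $a$, and return to step 2.
4. Perform the mirror image of steps 1–3, obtaining $s'$. Return the element that is $\mathcal R$-equivalent to $s$ and $\mathcal L$-equivalent to $s'$.

The value $s$ is always the product before the cursor. Thus $[v]\mathrel{\mathcal R}s$ and $[v]\mathrel{\mathcal L}s'$ at the end, and the output is $[v]$. Each repetition of step 3 lowers the $\mathcal R$-class of $s$. Each recursive call concerns a product strictly $\mathcal J$-above $[v]$. The total number of scans is therefore at most a constant $r$.

Order $\mathbb Q(t_1,\dots,t_r)$ so that each $t_j$ is positive and smaller than every positive element of $\mathbb Q(t_{j+1},\dots,t_r)$. Fix $\chi:S^1\to\{-1,1\}$. Let the procedure *guess* the outcome of each scan, with the following weights for the $j$-th scan:

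- stopping after a nonempty factor $y$ has weight $t_j^{|y|}Z_s(y)$;
- passing the whole remaining factor $y$ without stopping has weight $t_j^{|y|+1}$.

Leftward scans use the left-hand series of Lemma 3. Discard runs that do not return a value within $r$ scans. Let $f_\chi(w)$ be the sum, over all remaining runs, of $\chi(\text{output})$ times the product of the weights.

Consider a run of nonzero weight that first departs from the true run at scan $j$. It cannot stop earlier than the true run, since its weight would then vanish. It thus has a higher power of $t_j$, and its weight is infinitesimal relative to that of the true run. Hence $f_\chi(w)$ has sign $\chi([w])$.

To see that $f_\chi$ is gapped, group the runs by the outcome of each scan, a letter or "no stop", and by the relative order of all the cuts they make. There are finitely many groups. Each group is a sum over factorizations of $w$ into a bounded number of nonempty pieces, some of them prescribed letters. Each scan covers consecutive pieces. By the matrix representation, its weight is a finite sum of products of gapped series of those pieces. Lemma 1 now applies.

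Finally, write $x\in A^*$ as $x_1\cdots x_ny$ with $|x_i|=q$ and $|y|<q$. Let $\chi_y(s)=1$ iff $s\eta(y)\in\eta(L)$, and put
$$f(x)=f_{\chi_y}\big(\eta(x_1),\dots,\eta(x_n)\big).$$
This series is gapped: replace letters by sums of blocks, and replace each $g(m)$ by $g(m/q)$ when $q$ divides $m$ and by zero otherwise. It is positive exactly on $L$. This completes the proof of Theorem 2. □

Only finitely many polynomial inequalities in the $t_j$ concern strings up to a given length. Suitable real values of the $t_j$ therefore give a real gapped series that is correct up to that length.

### 4.4 Consequences and Examples

The conjunction of two predicates of finite order can have unbounded order [14]. This cannot happen for regular languages.

**Corollary 2.** *The regular languages of finite order are closed under Boolean operations.*

*Proof.* Use a common block length $q$, run the two procedures one after the other, and let $\chi$ depend on both outputs. □

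A letter $o$ is *neutral* if inserting or deleting it never changes membership. Add such a letter to each of the languages $(ab+ba)^*$ and $(ab+baa)^*$.

The first has finite order. With $H(x)=|x|_a-|x|_b$, it is the positivity set of the real gapped series
$$1-H(x)^2-\sum_{y\text{ prefix of }x}\big(H(y)^3-H(y)\big)^2.$$

The second does not. For $e=\eta(baa)$, the states $(s,\eta(o))$ of $\mathcal A_e$ are the four live states of the minimal automaton, and they begin in one class. The cycles $ab$ and $baa$ force the increments of a potential to satisfy $\psi(a)+\psi(b)=2\psi(a)+\psi(b)=0$. Both increments vanish, so these states are never separated, although their outgoing letters differ.

## 5 Real Weights

Let $\mathrm{FO}^2$ be first-order logic on words with two variables and the order relation. Let $\mathrm{FO}^2_2$ be its fragment with at most two blocks of like quantifiers along any branch of a formula in negation normal form. We use three published results.

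- If $L$ is in $\mathrm{FO}^2$, its syntactic monoid $M$ satisfies $eme=e$ whenever $e$ is idempotent and $m$ is a product of elements $\ge_{\mathcal J}e$ [19, 6].
- Let $s\sim_Dt$ mean that $se=te$ for every idempotent $e$ such that $se\mathrel{\mathcal J}e$ or $te\mathrel{\mathcal J}e$. This is a congruence. The language $L$ is in $\mathrm{FO}^2_2$ iff $M/{\sim_D}$ is $\mathcal R$-trivial and the mirror condition holds [11].
- Let $\operatorname{Sub}(x)$ be the set of subsequences of $x$ of length at most $k$. Label each position by its letter and by $\operatorname{Sub}$ of the prefix before it and of the suffix after it. If $L$ is in $\mathrm{FO}^2_2$, then for some $k$ membership depends only on $\operatorname{Sub}$ of the labeled word [18].

**Theorem 3.** *Let $L$ be definable in $\mathrm{FO}^2$ and have a neutral letter. One rational kernel with real weights separates all lexicalizations of $L$ iff $L$ is definable in $\mathrm{FO}^2_2$.*

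By Theorem 1, it suffices to determine when $L$ is the positivity set of a real gapped series. Below, $c$ and $C$ denote positive constants independent of the input.

### 5.1 Two Blocks Suffice

Let $L$ be in $\mathrm{FO}^2_2$, with $k$ as above. One extra letter can multiply a subsequence count by an unbounded factor. We first construct sums of counts for which this cannot happen.

Put $\kappa=k\,|A^{\le k}|$. Let $W$ be the finite, factor-closed set of words all of whose factors $v$ satisfy $|v|\le\kappa|\operatorname{Sub}(v)|$. Let $G_s(x)$ count the occurrences in $x$, as subsequences, of words $w\in W$ with $\operatorname{Sub}(w)=s$. Put $G=\sum_sG_s$. Then $G\ge1$, and $G_s(x)=0$ unless $s\subseteq\operatorname{Sub}(x)$.

**Lemma 4.** *We have $G_{\operatorname{Sub}(x)}(x)\ge c\,G(x)$ and $G(x)\le G(uxv)\le C(1+|uv|)^C\,G(x)$.*

*Proof.* The second assertion holds because $W$ is finite and factor-closed. For the first, extend an occurrence of $w\in W$ by as few positions as possible to an occurrence of a word $w'$ with $\operatorname{Sub}(w')=\operatorname{Sub}(x)$. At most $\kappa$ positions are added.

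Suppose that a factor $v'$ of $w'$ contains added letters. Deleting them leaves a factor $v$ of $w$. Since equality of $\operatorname{Sub}$ is a congruence, minimality gives $\operatorname{Sub}(v)\subsetneq\operatorname{Sub}(v')$. Therefore
$$|v'|\le|v|+\kappa\le\kappa|\operatorname{Sub}(v')|.$$
Hence $w'\in W$. Each occurrence of $w'$ arises from a bounded number of occurrences of words $w$. □

Call a position *critical* if, for some nonempty $u\in\operatorname{Sub}(x)$, it ends the shortest prefix containing $u$ or starts the shortest suffix containing $u$. Factor $x=x_0a_1x_1\cdots a_rx_r$ at these positions. Its *profile* is
$$(\operatorname{Sub}(x_0),a_1,\dots,a_r,\operatorname{Sub}(x_r)).$$
There are finitely many profiles. The prefix and suffix labels are constant within each $x_i$, so a profile $P$ determines membership, which we write as $\chi(P)=\pm1$. It also determines $\operatorname{Sub}(x)$ and which two of the $a_i$ are critical for each $u$.

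A *guess* consists of a profile $P=(s_0,b_1,\dots,b_m,s_m)$ and any factorization $x=y_0b_1\cdots b_my_m$. Its *cost* is the sum, over all $u$, of the lengths of the prefix and the suffix that it designates for $u$. For constants $B>1>t>0$, put
$$f_s(x)=\sum\chi(P)\,t^{\text{cost}}\prod_iB^{|s_i|}G_{s_i}(y_i),$$
where the sum ranges over guesses whose profile has overall subsequence set $s$. For fixed $P$ the cost is affine in the $|y_i|$, so $f_s$ is gapped. It vanishes unless $s\subseteq\operatorname{Sub}(x)$.

Suppose that $s=\operatorname{Sub}(x)$. In a nonzero term, each designated prefix or suffix does contain its $u$. The cost therefore exceeds the true cost by some $\Delta\ge0$. Every guessed position is within $\Delta$ of a critical position, and conversely.

If $\Delta=0$, the factorization is the true one. By Lemma 4, for large $B$ the term of the true profile is at least twice the sum of the other such terms, in absolute value.

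For $\Delta\ge1$, there are at most $C(1+\Delta)^C$ guesses. Delete all positions within $\Delta$ of a critical position. What remains of each $x_j$ lies in a single $y_i$, and distinct nonempty remainders lie in distinct $y_i$. Lemma 4 gives
$$\prod_iG(y_i)\le C(1+\Delta)^C\prod_jG(x_j).$$
These terms carry an extra factor $t^\Delta$. For small fixed $t$, their total absolute value over all $\Delta\ge1$ is at most a quarter of that of the true term.

Thus $f_{\operatorname{Sub}(x)}(x)$ has the correct sign and absolute value at least $c^{|x|+1}$. Every $|f_s(x)|$ is at most $C^{|x|+1}$. For a large constant $E$, the real gapped series $\sum_sE^{(|x|+1)|s|}f_s(x)$ therefore separates $L$.

### 5.2 Two Blocks Are Necessary

Suppose that $L$ is in $\mathrm{FO}^2$ but not in $\mathrm{FO}^2_2$, and that a real gapped series separates it. Up to reversal, $M/{\sim_D}$ is not $\mathcal R$-trivial. Hence there are an idempotent power $p=(xy)^\omega$, an element $r=px$, and an idempotent $e$ such that $pe\ne re$ and one of these two products is $\mathcal J$-equivalent to $e$.

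The first result quoted above gives $rp=p$ and $pr=r=r^2$, so $p,r\ge_{\mathcal J}e$. It also gives $eme=e$ for every product $m$ of $p,r,e$.

Substitute words with images $e,p,r,1$ for four letters $a,b,b',o$, using the neutral letter to equalize their lengths. Append a word for $e$, and apply a context that distinguishes $pe$ from $re$. After possibly exchanging $b$ and $b'$, we obtain a real gapped series $f=(\alpha,\mu,\beta)$ with the following property:

> For $u\in\{b,b',o\}^*$ and any $v$, we have $f(uav)>0$ if the last letter of $u$ other than $o$ is $b$, and $f(uav)\le0$ if it is $b'$.

We show that this forces values of size $2^{\Omega(n^2)}$ on words of length $O(n)$. The first step is Beigel's doubling argument [2]. Related lower bounds on weights appear in [16].

Put $O=\mu(o)$ and $N_x=\mu(x)-O$. Choose $d$ so that every product of these matrices with more than $d$ factors $N_x$ vanishes. Let $D=(d+1)\dim\mu$ and $Y=\{o,a\}^{d+1}\setminus\{o^{d+1}\}$. For large $n$, consider a word
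$$u\,o^t\,y\,v,\qquad u\in\{b,b',o\}^{\le D},\quad y\in Y,\quad n/2\le t\le n,\tag{2}$$
on which $f$ is nonzero. We transform it in three steps.

*Filling the gap.* There is a constant $D'$ such that every polynomial $h$ of degree at most $d$ that is bounded by $2$ in absolute value on $\{0,\dots,D'\}$ satisfies $|h(1)-h(0)|<1$. Otherwise compactness would give a nonconstant polynomial bounded on $\mathbb N$.

Among the first $D'$ letters of $o^t$, replace $i$ random ones by $b'$ if the current value of $f$ is positive, and by $b$ if it is negative. The mean of $f$, divided by its current value, is a polynomial $h(i)$ of degree at most $d$ with $h(0)=1$ and $h(1)\le0$. So some replacement doubles $|f|$. Treating successive groups from left to right replaces $o^t$ by a word $w\in\{b,b',o\}^t$ and multiplies $|f|$ by at least $2^{\lfloor t/D'\rfloor}$.

*Emptying the gap.* We claim that $\mu(uw)$ is a complex combination of matrices $\mu(u'o^tu'')$, with $u',u''\in\{b,b',o\}^{\le D}$, of total absolute weight $n^{O(1)}$.

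Expand $\mu(uw)$ in $O$ and the $N_x$, and insert the projections $\Pi_\xi$ onto the generalized eigenspaces of $O$. This gives $n^{O(1)}$ terms
$$O^{g_0}\Pi_{\xi_0}N_{x_1}O^{g_1}\Pi_{\xi_1}\cdots N_{x_j}O^{g_j}\Pi_{\xi_j},\qquad j\le d,\quad \sum_i g_i=t+O(1).$$
In one such term, let $\xi=\xi_l$ have the largest modulus. If $\xi=0$, the term vanishes for large $n$.

Otherwise, each $O^{g_i}\Pi_{\xi_i}$ is a polynomial in $O$ of degree less than $\dim\mu$, with coefficients of modulus at most $n^{O(1)}|\xi|^{g_i}$. Since $O$ is invertible on the range of $\Pi_\xi$, the factor with index $l$ is also $O^t$ times such a polynomial, with coefficients of modulus at most $n^{O(1)}|\xi|^{g_l-t}$. The powers of $|\xi|$ multiply to $O(1)$. Expanding each $N_x=\mu(x)-O$ proves the claim.

We may therefore replace $uw$ by some $u'o^tu''$ and lose only a polynomial factor in $|f|$.

*Restoring the form.* Since $(O-\mu(a))^{d+1}=0$, the matrix $O^{d+1}$ is a signed sum of the matrices $\mu(y')$ with $y'\in Y$. At the loss of a constant factor we obtain a word
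$$u'\,o^{t-d-1}\,y'\,(u''yv).$$
It has the form (2) as long as its gap has length at least $n/2$.

Together, the three steps multiply $|f|$ by $2^{\Omega(n)}$. They shorten the gap by $d+1$ and lengthen $v$ by $O(1)$, so they can be repeated $\Omega(n)$ times.

Start from $bo^ny$ for a fixed $y\in Y$. The sequence $f(bo^ny)$ is positive and has a rational generating function. That function is not a polynomial, so its radius of convergence is finite, and $f(bo^ny)\ge c^n$ for infinitely many $n$. For those $n$ we obtain a word of length $O(n)$ with $|f|\ge2^{\Omega(n^2)}$. Real rational series grow at most exponentially, a contradiction. This proves Theorem 3. □

In particular, consider the language in which the last letter from $\{b,b'\}$ before the first $a$ is $b$. It is in $\mathrm{FO}^2$ and so has finite order, yet no real rational kernel separates all its lexicalizations.

## 6 Conclusion

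When the lexicon is unknown, gap-weighted subsequence features are as expressive as arbitrary rational kernels. With weights in an arbitrary ordered field, the regular patterns they separate are exactly those of finite order, and this class is decidable.

Two questions remain open. For real weights, our effective characterization covers only $\mathrm{FO}^2$ languages with a neutral letter; for other regular languages, Theorem 2 gives a necessary condition. We also do not know whether the logarithmic lower bound is ever tight, or whether every regular language of unbounded order has order $n^{\Omega(1)}$.

## References

1. S. Aaronson, D. Grier, and L. Schaeffer. A quantum query complexity trichotomy for regular languages. In *FOCS*, 2019.
2. R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4, 1994.
3. A. Clark, C. Costa Florêncio, and C. Watkins. Languages as hyperplanes: grammatical inference with string kernels. *Machine Learning*, 82(3):351–373, 2011.
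4. C. Cortes, P. Haffner, and M. Mohri. Rational kernels: theory and algorithms. *Journal of Machine Learning Research*, 5:1035–1062, 2004.
5. C. Cortes, L. Kontorovich, and M. Mohri. Learning languages with rational kernels. In *COLT*, 2007.
6. V. Diekert, P. Gastin, and M. Kufleitner. A survey on small fragments of first-order logic over finite words. *International Journal of Foundations of Computer Science*, 19, 2008.
7. R. Gavaldà, P. Tesson, and D. Thérien. Learning expressions and programs over monoids. *Information and Computation*, 204, 2006.
8. K. Hayashi and H. Kamigaito. From formal language theory to statistical learning: finite observability of subregular languages. arXiv:2509.22598, 2025.
9. L. Kontorovich, C. Cortes, and M. Mohri. Learning linearly separable languages. In *ALT*, 2006.
10. L. Kontorovich and B. Nadler. Universal kernel-based learning with applications to regular languages. *Journal of Machine Learning Research*, 10:1095–1129, 2009.
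11. M. Kufleitner and P. Weil. The FO² alternation hierarchy is decidable. In *CSL*, 2012.
12. H. Lodhi, C. Saunders, J. Shawe-Taylor, N. Cristianini, and C. Watkins. Text classification using string kernels. *Journal of Machine Learning Research*, 2, 2002.
13. S. Margolis, M. Sapir, and P. Weil. Closed subgroups in pro-V topologies and the extension problem for inverse automata. *International Journal of Algebra and Computation*, 11, 2001.
14. M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
15. J.-É. Pin. *Varieties of Formal Languages*. Plenum, 1986.
16. V. V. Podolskii. Perceptrons of large weight. *Problems of Information Transmission*, 45, 2009.
17. T. Schwentick, D. Thérien, and H. Vollmer. Partially-ordered two-way automata: a new characterization of DA. In *DLT*, 2001.
18. H. Straubing. Algebraic characterization of the alternation hierarchy in FO²[<] on finite words. In *CSL*, 2011.
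19. D. Thérien and T. Wilke. Over words, two variables are as powerful as one quantifier alternation. In *STOC*, 1998.
20. B. Tilson. Categories as algebra: an essential ingredient in the theory of monoids. *Journal of Pure and Applied Algebra*, 48, 1987.
21. H. Tverberg. A generalization of Radon's theorem. *Journal of the London Mathematical Society*, 41, 1966.
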